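# Targeted offers in direct marketing with a relaxed hurdle rate: The exact approximation threshold for a fixed number of products

Claude

*Autonomous unpublished manuscript*

**Keywords:** Direct marketing campaign; Hurdle rate; Minimum-quantity commitment; Approximation algorithms; Non-approximability

## Abstract

Talla Nobibon, Leus and Spieksma proved that the product targeting problem has no polynomial-time approximation algorithm unless P = NP. We determine how much of this hardness remains when the return on investment may fall short of a fixed positive hurdle rate by a fraction $\varepsilon\in(0,1]$ of that rate, while all other constraints hold exactly. Assume P ≠ NP and fix $\varepsilon$ and the number $n\ge2$ of products. We prove that a constant ratio $\rho$ is achievable in polynomial time if and only if $\rho>\max\{2,1/\varepsilon\}$. When $n$ is part of the input and each of the $m$ clients may receive at least $b$ offers, we obtain the ratio $O(m^{1/(b+1)}/\varepsilon)$. For fixed $b$ and polynomially bounded $1/\varepsilon$, this is optimal up to an arbitrarily small power of $m$. For the unrelaxed problem, we show that approximation within any polynomial in $m$ and $n$ is strongly NP-hard.

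## 1. Introduction

In this paper, we study the worst-case guarantees available to a firm that plans a campaign of targeted offers. The firm decides which products to promote and which clients to approach for each of them. Every product has a budget and a minimum-quantity commitment (MQC), every client has a limit on the number of offers, and the campaign's return on investment must reach a hurdle rate $R$.

Talla Nobibon et al. [17] formulated this *product targeting problem* and proved two hardness results. Solving it optimally is strongly NP-hard, and merely finding a feasible solution of positive profit is NP-hard, even for one product. The second result excludes every approximation ratio. Later work has developed richer models and heuristics; see Delanote et al. [11] and Bigler et al. [5]. We know of no algorithm with a worst-case guarantee for the full model.

The reduction behind the second result depends on whether the hurdle rate is met exactly or missed by a tiny amount. Since revenues are estimates, it is natural to allow a tolerance on this one constraint and to keep the budgets, the MQCs and the client limits exact. We ask what each tolerance makes possible.

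Several related models contain some of these constraints. Krumke and Thielen [15] show that generalized assignment with minimum quantities is inapproximable even for one bin. For a fixed number of bins and under a condition on item sizes, they give algorithms that violate both capacities and minimum quantities. Arulselvan et al. [1] obtain essentially tight ratios for matchings with lower quotas, in terms of the largest upper quota or, for unit weights, the square root of the number of applicants. The task-budget model of Aziz et al. [2] combines a budget with a cardinality requirement, as ours does, and their ratio grows linearly with the largest requirement. Chen and Zhang [10] find a threshold of 2 in a different all-or-nothing model, where prescribed groups of bounded weight are packed into knapsacks. None of these models has a hurdle rate.

Return-on-investment constraints have also been studied in online advertising. Castiglioni et al. [8] prove non-approximability for a bidding problem that is solvable in pseudopolynomial time, and they use tolerances in its learning version. Bhawalkar et al. [4] prove hardness, including bicriteria hardness, for allocation with one such constraint per buyer.

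For a fixed hurdle rate $R>0$, relaxed to $(1-\varepsilon)R$, and with lower bounds that assume P ≠ NP, we make three contributions:

1. For every fixed $\varepsilon\in(0,1]$ and every fixed $n\ge2$, the approximation threshold is exactly $\max\{2,1/\varepsilon\}$, and it is not attained. In particular, it does not grow with $n$. This is our main result.
2. For arbitrary $n$ and client limits of at least $b$, the ratio $O(m^{1/(b+1)}/\varepsilon)$ is achievable. It is nearly optimal for fixed $b$ and polynomially bounded $1/\varepsilon$. The exponent is familiar from packing problems [9,16]; the new elements are the matching dependence on $\varepsilon$ and the exact treatment of budgets and MQCs.
3. Without any tolerance, every ratio polynomial in $m$ and $n$ is excluded even when all numbers are polynomially bounded. The non-approximability proof in [17] needs exponentially large numbers.

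Section 2 recalls the model and states the results. Sections 3 and 4 give the algorithms for a fixed and for an arbitrary number of products. Section 5 treats extensions and Section 6 concludes. The reductions are in the appendices.

## 2. Basic formulation

There are $m$ clients and $n$ products. Offering product $j$ to client $i$ yields expected revenue $p_{ij}$ and costs $c_{ij}$. Product $j$ has a fixed cost $f_j$, a budget $B_j$ and a minimum quantity $O_j$, and client $i$ may receive at most $M_i$ offers. All data are non-negative rationals, and $O_j$ and $M_i$ are positive integers. The formulation of [17] is:

$$\text{(M1)}\quad\text{maximize}\quad\sum_{i,j}(p_{ij}-c_{ij})x_{ij}-\sum_jf_jy_j\tag{1}$$

$$\text{subject to}\quad\sum_{i,j}p_{ij}x_{ij}\ge(1+R)\Big[\sum_{i,j}c_{ij}x_{ij}+\sum_jf_jy_j\Big],\tag{2}$$

$$\sum_ic_{ij}x_{ij}\le B_j\quad\text{for all }j,\tag{3}$$

$$\sum_jx_{ij}\le M_i\quad\text{for all }i,\tag{4}$$

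$$O_jy_j\le\sum_ix_{ij}\le my_j\quad\text{for all }j,\tag{5}$$

$$x_{ij},\,y_j\in\{0,1\}\quad\text{for all }i,j.\tag{6}$$

We write OPT for its optimal value. The empty solution is feasible, so $\mathrm{OPT}\ge0$.

**Definition 1.** A solution is *$\varepsilon$-feasible* if it satisfies (3)–(6), and satisfies (2) with $R$ replaced by $(1-\varepsilon)R$. A *$(\rho,\varepsilon)$-approximation algorithm* always returns an $\varepsilon$-feasible solution of profit at least $\mathrm{OPT}/\rho$.

Note that OPT always refers to the original rate $R$. Our main result is the following.

**Proposition 1.** *Fix $n\ge1$ and rationals $R>0$ and $\varepsilon\in(0,1]$. Let $\rho^*=1$ if $n=1$, and $\rho^*=\max\{2,1/\varepsilon\}$ if $n\ge2$.*

*(a) For every constant $\rho>\rho^*$, there is a polynomial-time $(\rho,\varepsilon)$-approximation algorithm.*

*(b) Unless P = NP, there is no polynomial-time $(\rho^*,\varepsilon)$-approximation algorithm, even if all $M_i=1$ and all $f_j=0$.*

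**Proof.** Part (a) is proved in Section 3 and part (b) in Appendix A. □

The next result concerns instances in which $n$ is part of the input.

**Proposition 2.** *Let $R>0$ be rational and let $b\ge1$ be an integer.*

*(a) If all $M_i\ge b$ and $\varepsilon\in(0,1]$ is rational, there is a $(48\lceil m^{1/(b+1)}\rceil/\varepsilon,\ \varepsilon)$-approximation algorithm whose running time is polynomial in the input size, $1/\varepsilon$ and $1/R$.*

*(b) Fix $R$, $b$ and a rational $\eta\in(0,\frac1{b+1}]$. Let $\varepsilon=\varepsilon(m)\in(0,1]$ be rational and computable in time polynomial in $m$, with $1/\varepsilon$ bounded by a polynomial in $m$. Unless P = NP, there is no pseudopolynomial-time $(m^{1/(b+1)-\eta}/\varepsilon,\ \varepsilon)$-approximation algorithm, even if $n\le m$, all $M_i=b$ and all $f_j=0$.*

**Proof.** Part (a) is proved in Section 4 and part (b) in Appendix B. □

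**Corollary 1.** *Fix a rational $R>0$ and an integer $\gamma\ge1$. Unless P = NP, no pseudopolynomial-time algorithm always finds a feasible solution of (M1) with profit at least $\mathrm{OPT}/(mn)^\gamma$, even if all $M_i=1$ and all $f_j=0$.*

**Proof.** Feasible solutions are $\varepsilon$-feasible. Apply Proposition 2(b) with $b=1$, $\eta=1/2$ and $\varepsilon=m^{-2\gamma}$. □

We use the following notation. A set $S$ of clients is *admissible* for product $j$ if $|S|\ge O_j$ and $c_j(S)\le B_j$, where $c_j(S)=\sum_{i\in S}c_{ij}$. Other sums over sets are abbreviated in the same way. A *campaign* assigns admissible sets to some of the products, with each client $i$ in at most $M_i$ of the sets. With $\mu=1+(1-\varepsilon)R$, the *surplus* of an admissible set is

$$v_j(S)=p_j(S)-\mu\,\big(c_j(S)+f_j\big).$$

Surplus never exceeds profit, and a campaign is $\varepsilon$-feasible exactly when its total surplus is non-negative. If a solution, possibly fractional, satisfies (2) and has profit $\pi$, then its total cost is at most $\pi/R$. It follows that

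$$\text{total surplus}\ge\varepsilon\pi,\qquad\text{total revenue}\le(1+1/R)\,\pi.\tag{7}$$

## 3. A fixed number of products

This section proves Proposition 1(a). Following Frieze and Clarke [13], we enumerate the most valuable offers and round a vertex of a linear program (LP). The difficulty is that rounding down can violate an MQC, while rounding up can violate a budget or a client limit.

We therefore also enumerate, for each product, a reserve of cheap clients that it does not use. The reserves are defined one product at a time. This order ensures that the conflicts caused by using them disappear when the products are split into just two groups.

Choose a rational $\delta\in(0,1)$ with $\rho^*/(1-\delta)\le\rho$, and set

$$D=4n+2,\qquad L=n^2D,\qquad h=\Big\lceil\frac{D(1+R)}{\delta\varepsilon R}\Big\rceil.$$

### 3.1. A family of linear programs

For each product $j$, fix a list of all clients in non-decreasing order of $c_{ij}$. A *skeleton* consists of a set $J\subseteq\{1,\dots,n\}$ and, for each $j\in J$, two disjoint client sets $H_j$ and $G_j$ with $|H_j|\le h$ and $|G_j|\le L$. The set $H_j$ represents the highest-revenue clients of product $j$, and $G_j$ is its reserve.

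For $j\in J$ in increasing order, we define the following.

- Client $i$ is *blocked for $j$* if it belongs to at least $M_i$ of the sets $F_k$ with $k\in J$ and $k<j$.
- If $|G_j|=L$, then $I_j$ is the shortest initial segment of the list of $j$ that contains $G_j$. Otherwise $I_j$ is the set of all clients.
- The *fixed* clients are $F_j=H_j\cup\{i\in I_j\setminus G_j: i\text{ is not blocked for }j\}$.
- If $|H_j|=h$, the *undecided* clients are $U_j=\{i\notin I_j\cup H_j: p_{ij}\le\min_{l\in H_j}p_{lj}\}$. Otherwise $U_j=\emptyset$.

The sets $F_j$, $G_j$ and $U_j$ are pairwise disjoint. The skeleton is *valid* if, for every $j\in J$, no member of $G_j$ is blocked for $j$.

We call $j\in J$ *flexible* if $U_j\ne\emptyset$. A flexible product has $|G_j|=L$ and $|H_j|=h$, and

$$c_{ij}\ge\max_{l\in G_j}c_{lj},\qquad p_{ij}\le p_j(H_j)/h\qquad\text{for all }i\in U_j.\tag{8}$$

The *LP of a skeleton* has objective (1) and constraints (2)–(5), with $y_j=1$ for $j\in J$ and $y_j=0$ otherwise. For $j\in J$, we set $x_{ij}=1$ on $F_j$ and allow $0\le x_{ij}\le1$ on $U_j$. All other $x_{ij}$ are zero. The upper bounds in (5) are then redundant and are dropped.

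**Lemma 1.** *Every feasible solution of (M1) is feasible for the LP of some valid skeleton.*

**Proof.** Let the solution offer each product $j\in J$ to the set $S_j$. Let $H_j$ consist of $h$ clients of $S_j$ with the largest $p_{ij}$, or of all of $S_j$ if $|S_j|<h$. We define $G_j$ for increasing $j$, maintaining $F_j\subseteq S_j$.

Suppose that $F_k\subseteq S_k$ for all $k\in J$ with $k<j$. By (4), no client of $S_j$ is blocked for $j$. Let $G_j$ consist of the first $L$ clients in the list of $j$ that are neither in $S_j$ nor blocked for $j$, or of all such clients if there are fewer than $L$. The unblocked members of $I_j\setminus G_j$ are then exactly the members of $S_j\cap I_j$. Hence $F_j=H_j\cup(S_j\cap I_j)\subseteq S_j$.

The choice of $H_j$ gives $S_j\setminus F_j\subseteq U_j$, and the skeleton is valid by construction. □

**Lemma 2.** *A vertex of the LP of a skeleton has at most $D$ fractional components.*

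**Proof.** Suppose there are $t$ fractional components. At least $t$ tight constraints among (2)–(5) must involve them, and at most $2n+1$ of these come from (2), (3) and (5). A tight constraint (4) that involves a fractional component involves at least two, because $M_i$ is an integer. Different constraints (4) share no variables. Thus $t\le2n+1+t/2$. □

### 3.2. Rounding into two campaigns

**Lemma 3.** *Let $x$ be a vertex of the LP of a valid skeleton. In polynomial time, one can find admissible sets $T_j$ $(j\in J)$ and a partition $J=J_1\cup J_2$ such that:*

*(i) $c_j(T_j)\le\sum_ic_{ij}x_{ij}$ and $p_j(T_j)\ge(1-D/h)\sum_ip_{ij}x_{ij}$ for every $j\in J$;*

*(ii) both $(T_j)_{j\in J_1}$ and $(T_j)_{j\in J_2}$ are campaigns, and $J_2=\emptyset$ if $n=1$;*

*(iii) the whole family $(T_j)_{j\in J}$ exceeds the limits of at most $D$ clients, each by one offer.*

**Proof.** Let $T_j^0=\{i:x_{ij}=1\}$, and let $d_j$ be the sum of the fractional values $x_{ij}$ of product $j$. The sets $T_j^0$ respect all client limits, and $|T_j^0|\ge O_j-d_j$. Lemma 2 gives $\sum_jd_j\le D$.

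*Step 1: labelling the reserves.* Let $j$ be flexible and let $i\in G_j$, so that $i\notin T_j^0$. If $i$ lies in fewer than $M_i$ of the sets $T_k^0$, give it the label $0$. Otherwise, since $i$ is not blocked for $j$, some product $k$ with $i\in T_k^0$ satisfies

$$k>j,\qquad\text{or}\qquad k<j\ \text{ and }\ i\in U_k.$$

Give $i$ one such label $k$. Labels are assigned separately for each $j$.

At most $n$ different labels occur in $G_j$. Since $|G_j|=n^2D$, we can choose a label $\sigma(j)$ carried by at least $nD$ members of $G_j$. Call a flexible product $j$ a *child* of $\sigma(j)$ if $0<\sigma(j)<j$. This defines a rooted forest on $J$, in which every parent is flexible.

*Step 2: restoring the minimum quantities.* Start with $T_j=T_j^0$ and treat the products in decreasing order. At the turn of $j$, let $e_j=\max\{0,O_j-|T_j|\}$. Pick $e_j$ members of $G_j$ with label $\sigma(j)$ that were not picked at an earlier turn, and add them to $T_j$. If $j$ is a child of $\sigma(j)$, also remove them from $T_{\sigma(j)}$. They are still in that set, because they have not been picked before.

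We check by induction over the turns that this is possible. Let $r_j$ be the number of clients removed from $T_j$ before its turn. Then $r_j$ is the sum of $e_k$ over the children $k$ of $j$, so

$$e_j\ \le\ d_j+r_j\ \le\sum_{k\text{ in the subtree rooted at }j}d_k\ \le\ D.\tag{9}$$

If $j$ is not flexible, then $d_j=r_j=0$ and nothing has to be picked. If $j$ is flexible, at most $(n-1)D$ clients were picked earlier, so at least $D$ suitable members of $G_j$ remain. The set $T_j$ does not change after its turn. Hence $|T_j|\ge O_j$ at the end.

*Step 3: costs and revenues.* In passing from $(x_{ij})_i$ to $T_j$, we discard values of total $d_j+r_j$, all on clients of $U_j$. We add $e_j\le d_j+r_j$ clients of $G_j$. By (8) and the non-negativity of costs, the cost does not increase, so $T_j$ is admissible. By (8) and (9), the revenue falls by at most $Dp_j(H_j)/h$. Since $x_{ij}=1$ on $H_j$, this proves (i).

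*Step 4: splitting the products.* Treat the products once more in decreasing order. If $j$ is flexible and $\sigma(j)>j$, put $j$ in the group that does not contain $\sigma(j)$. Otherwise put $j$ in $J_1$.

Each client is picked at most once in Step 2. Its limit is respected if it is never picked, if it is picked with label $0$, or if it is moved from a parent to a child. In the remaining case, client $i$ is picked by a product $j$ with $\sigma(j)>j$. It then lies in exactly $M_i+1$ sets, including $T_j$ and $T_{\sigma(j)}$. These two products are in different groups, so each group uses $i$ at most $M_i$ times. This proves (ii).

Finally, every product with $\sigma(j)>j$ is a root of the forest. Different roots have disjoint subtrees, so by (9) the roots pick at most $D$ clients in total. This proves (iii). □

### 3.3. Approximation algorithm

**Algorithm 1**

1. Record the empty campaign.
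2. For every valid skeleton whose LP is feasible, compute an optimal vertex and record the two campaigns of Lemma 3.
3. Output the most profitable $\varepsilon$-feasible campaign recorded.

**Proof of Proposition 1(a).** There are at most $2^n(m+1)^{n(h+L)}$ skeletons, so the running time is polynomial for fixed $n$, $R$, $\varepsilon$ and $\rho$.

By Lemma 1, some valid skeleton has LP value $\pi\ge\mathrm{OPT}$. Consider its two campaigns together. By Lemma 3(i) and (7), rounding does not increase the cost, and it loses revenue at most $(D/h)(1+1/R)\pi\le\delta\varepsilon\pi$. Their profits $\pi_1,\pi_2$ and surpluses $s_1,s_2$ therefore satisfy

$$\pi_1+\pi_2\ge(1-\delta)\pi,\qquad s_1+s_2\ge(1-\delta)\varepsilon\pi.\tag{10}$$

If $n=1$, the second campaign is empty, so the first is $\varepsilon$-feasible and has profit at least $(1-\delta)\pi$.

For $n\ge2$, number the campaigns so that $\pi_1\ge\pi_2$. If $s_1\ge0$, the first campaign is $\varepsilon$-feasible and $\pi_1\ge(1-\delta)\pi/2$. If $s_1<0$, then $\pi_2\ge s_2\ge(1-\delta)\varepsilon\pi\ge0$, and the second campaign is $\varepsilon$-feasible. In every case the output has profit at least $(1-\delta)\pi/\rho^*\ge\mathrm{OPT}/\rho$. □

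## 4. An arbitrary number of products

This section proves Proposition 2(a). We maximize surplus instead of profit, which turns the problem into a multi-unit combinatorial auction. For such auctions, the ratio $O(m^{1/(b+1)})$ is known when the pricing problem can be solved exactly; see Lavi and Swamy [16]. Our pricing problem is NP-hard, so we solve it with an additive error that the tolerance absorbs.

### 4.1. The pricing problem

The following lemma uses standard knapsack scaling with a cardinality index, as in Caprara et al. [7].

**Lemma 4.** *Given a product $j$, a client set $A$, rational prices $u_i\ge0$ and a rational $\tau\in(0,1]$, there is a procedure, polynomial in the input size and $1/\tau$, that returns an admissible set $S\subseteq A$ or nothing. Whenever an admissible $S'\subseteq A$ makes the right-hand side below positive, a set is returned and*

$$v_j(S)-u(S)\ \ge\ v_j(S')-\tau p_j(S')-u(S').$$

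**Proof.** Let $g_i=p_{ij}-\mu c_{ij}-u_i$, so that $v_j(S)-u(S)=g(S)-\mu f_j$. For $S'$ as in the statement, $g(S')>0$. Thus $P=\max_{i\in S'}p_{ij}$ is positive, and $-mP\le g_i\le P$ for all $i\in S'$.

Try each of the at most $m$ possible values of $P$. Keep the clients of $A$ with $-mP\le g_i\le P$, and put $g_i'=\lfloor mg_i/(\tau P)\rfloor$. Sums of these integers have absolute value $O(m^3/\tau)$. Dynamic programming finds a set of minimum cost for each cardinality and each value of $g'$, and hence an admissible set $S$ that maximizes $g'$, if there is one.

For the correct $P$, we have $g'(S)\ge g'(S')$, so $g(S)\ge g(S')-\tau P\ge g(S')-\tau p_j(S')$. Return the set with the largest $g(S)$ over all trials. □

### 4.2. Approximation algorithm

We use multiplicative price updates in the manner of Bartal et al. [3] and Briest et al. [6]. We may assume $b\le m$, since a larger $b$ does not change the claimed ratio. We may also truncate every $M_i$ at $\max\{n,b\}$. Set

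$$\alpha=\lceil m^{1/(b+1)}\rceil,\qquad a=4\alpha(b+1),\qquad\tau=\frac{\varepsilon R}{2(1+R)}.$$

Given counters $\ell_i$ and a number $V>0$, define

$$\phi_i=\Big(1+\frac a{M_i}\Big)^{\ell_i},\qquad\Phi=\sum_i\phi_i,\qquad u_i=\frac{V\phi_i}{M_i\Phi},\qquad A=\{i:\ell_i<M_i\}.$$

**Algorithm 2**

1. Apply Lemma 4 to each product, with all clients and zero prices. If no returned set has positive surplus, output the empty campaign and stop. Otherwise record the returned set of largest surplus $v_{\max}$ as a one-product campaign.
2. For $V=2^tv_{\max}$, $t=0,\dots,\lceil\log_2n\rceil$:
   - Start with the empty campaign, all $\ell_i=0$ and all $z_j=0$.
   - While $\Phi<2^{b+1}m$ and Lemma 4, with the current $A$ and $u$, returns for some $j$ a set $S$ with $v_j(S)-u(S)>z_j$: assign $S$ to $j$ in place of any previous set, put $z_j=v_j(S)$, and increase $\ell_i$ by one for all $i\in S$.
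   - Record the resulting campaign.
3. Output the recorded campaign of largest surplus.

**Proof of Proposition 2(a).** Counters never decrease and never exceed $M_i$. Thus each run respects the client limits and has at most $\sum_iM_i$ iterations. All numbers have polynomial encoding length. The surplus $Z=\sum_jz_j$ of a run is non-negative, so the output is $\varepsilon$-feasible.

Assume $\mathrm{OPT}>0$ and let $(S_j^*)$ be an optimal solution. Put $w_j=v_j(S_j^*)-\tau p_j(S_j^*)$, let $J^*$ be the set of its products with $w_j>0$, and let $W=\sum_{j\in J^*}w_j$. By (7), $W\ge\varepsilon\,\mathrm{OPT}/2$. It suffices to show that some recorded campaign has surplus at least $W/(24\alpha)$.

Lemma 4 gives $w_j\le v_{\max}$ for $j\in J^*$, so $W\le nv_{\max}$. If $W<2v_{\max}$, we are done. Otherwise some run has $W/4<V\le W/2$, and we consider how it ends.

*Case 1: $\Phi\ge2^{b+1}m$.* An iteration multiplies $\Phi$ by $1+au(S)/V$ and increases $Z$ by more than $u(S)$. Initially $\Phi=m$, so $(b+1)\ln2\le aZ/V$. Hence $Z\ge V\ln2/(4\alpha)\ge W/(24\alpha)$.

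*Case 2: $\Phi<2^{b+1}m$.* A client $i\notin A$ has $\phi_i=(1+a/M_i)^{M_i}$, which is increasing in $M_i$. If $M_i\ge b+1$, this exceeds $(4\alpha)^{b+1}\ge4^{b+1}m>\Phi$, which is impossible. So $M_i=b$ and $\phi_i\ge(4\alpha)^b\ge4^bm/\alpha$.

There are therefore at most $2\alpha/2^b$ clients outside $A$, and they meet at most $2\alpha b/2^b\le\alpha$ of the sets $S_j^*$. Every other $j\in J^*$ satisfies $z_j\ge w_j-u(S_j^*)$ at the final prices. This follows from Lemma 4 and the stopping rule if the right-hand side is positive, and is trivial otherwise. Since $\sum_ju(S_j^*)\le\sum_iM_iu_i=V$, we obtain

$$Z\ge W-\alpha v_{\max}-V\ge W/2-\alpha v_{\max}.$$

Thus $\max\{Z,v_{\max}\}\ge W/(4\alpha)$. □

## 5. Extensions

A firm may refuse any shortfall on its hurdle rate. For $\varepsilon<1$, it can run either algorithm with $R/(1-\varepsilon)$ in place of $R$. The output is then feasible for (M1), and the guarantee holds against all campaigns that meet the higher rate. In particular, fix $n$, $R>0$ and $\rho>2$. On instances where some optimal campaign has a return on investment of at least $2R$, Algorithm 1 gives an ordinary $\rho$-approximation.

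A firm that accepts the tolerance may also accept a few additional offers. By Lemma 3(iii) and (10), the undivided family $(T_j)_{j\in J}$ meets the relaxed hurdle rate, all budgets and all MQCs, and has profit at least $(1-\delta)\mathrm{OPT}$. For fixed $n$, $R>0$ and $\varepsilon>0$, the threshold therefore drops to 1 if at most $4n+2$ clients may each receive one extra offer.

Talla Nobibon et al. [17] also consider a maximum number $N_j$ of offers for product $j$. Both propositions remain valid with these bounds. In Lemma 2, the new constraint is parallel to the MQC, so the number of linearly independent constraints does not grow. The rounding gives $|T_j|\le\max\{O_j,|T_j^0|\}\le N_j$, and the dynamic program of Lemma 4 already records cardinalities.

The assumption $R>0$ cannot be dropped. For $R=0$, no ratio is achievable even with one product unless P = NP; see the end of Appendix A.

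## 6. Summary and conclusions

We have refined the non-approximability of product targeting into a trade-off between profit and the tolerance on a fixed positive hurdle rate. Assuming P ≠ NP, the threshold is exactly $\max\{2,1/\varepsilon\}$ for every fixed $\varepsilon\in(0,1]$ and every fixed $n\ge2$. For arbitrary $n$, client limits of at least a fixed $b$, and polynomially bounded $1/\varepsilon$, it is $m^{1/(b+1)}/\varepsilon$ up to an arbitrarily small power of $m$.

These are worst-case results, and we have not tested the algorithms computationally. The running time of Algorithm 1 has a large exponent that depends on $n$. Whether its ratio can be achieved with an exponent independent of $n$ remains open.

## Appendix A. Proof of Proposition 1(b)

As in [17], we reduce from the following NP-complete variant of Partition [14].

INSTANCE: Non-negative integers $s_1,\dots,s_{2q}$ and $K$, with $q\ge1$ and $\sum_is_i=2K$.

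QUESTION: Do some $q$ of the numbers $s_i$ sum to $K$?

Create $2q$ clients with $M_i=1$ and weights $w_i=s_i+K+1$. Let $W=q(K+1)+K$, so that the total weight is $2W$. Call a set $S$ *light* if $|S|\ge q$ and $w(S)\le W$. A light set has exactly $q$ members, because $(q+1)(K+1)>W$.

In a yes-instance, the clients split into two light sets of weight $W$. In a no-instance, every light set has weight at most $W-1$. No two light sets are then disjoint, since together they would contain all clients and weigh $2W$.

Suppose $n\ge2$. Define

$$(\theta_1,\beta_1)=\begin{cases}(1/2,\ 1/2)&\text{if }\varepsilon\ge1/2,\\(\varepsilon/W,\ \varepsilon+\varepsilon/W)&\text{if }\varepsilon<1/2,\end{cases}\qquad\theta_2=1-\theta_1,\quad\beta_2=1-\beta_1.$$

All four numbers are positive. For $j=1,2$, put

$$c_{ij}=\theta_jw_i/R,\qquad p_{ij}=c_{ij}+\beta_jw_i,\qquad B_j=\theta_jW/R,\qquad O_j=q,\qquad f_j=0.$$

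Any further products receive unit variable costs and budget zero, so they cannot be used. The admissible sets of products 1 and 2 are the light sets.

In a yes-instance, using both products gives profit $W$ at cost $W/R$. This meets (2), so $\mathrm{OPT}\ge W$.

In a no-instance, a campaign uses at most one product. If $\varepsilon\ge1/2$, its profit is at most $(W-1)/2<W/\rho^*$. If $\varepsilon<1/2$, product 2 alone has surplus

$$\big(\beta_2-(1-\varepsilon)\theta_2\big)w(S)=-\varepsilon\theta_1w(S)<0.$$

An $\varepsilon$-feasible campaign can then use only product 1, and its profit is at most

$$\varepsilon(1+1/W)(W-1)<\varepsilon W=W/\rho^*.$$

Hence a $(\rho^*,\varepsilon)$-approximation algorithm returns profit at least $W/\rho^*$ exactly on yes-instances.

For $n=1$, use the same data with $\theta_1=\beta_1=1$. A yes-instance has $\mathrm{OPT}=W$, and every campaign in a no-instance has profit at most $W-1$. □

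For the remark on $R=0$, take one product with $c_{i1}=w_i$, $p_{i1}=2w_i$, $B_1=W$, $O_1=q$ and $f_1=W-1$. A light set has profit $w(S)-W+1$, so positive profit is possible exactly on yes-instances.

## Appendix B. Proof of Proposition 2(b)

We use Zuckerman's theorem [18], applied to complement graphs: for every fixed $\zeta>0$, it is NP-hard to approximate a maximum independent set of an $N$-vertex graph within $N^{1-\zeta}$. Encoding cliques as packing constraints is an idea of Chekuri and Khanna [9]. We add a product that can meet the hurdle rate only with the support of many others.

We also need a standard Ramsey-type fact (cf. [12]). If a graph has at least $k^b$ vertices and no clique on $b+1$ vertices, then an independent set of size $k$ can be found in polynomial time. For $b=1$, the graph has no edges. For $b\ge2$, if some vertex has at least $k^{b-1}$ neighbors, recurse on its neighborhood. Otherwise each greedy selection deletes at most $k^{b-1}$ vertices, so at least $k$ vertices are selected.

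**Construction.** Let $G$ be a graph on $N$ vertices, where $N$ may be assumed larger than any given constant. Put

$$m=N^{b+1},\qquad d=N^b-1,\qquad t=\lceil N^{1-\eta}\rceil,\qquad\varepsilon=\varepsilon(m),\qquad E=\lfloor1/(2\varepsilon)\rfloor.$$

Create one client for each clique on $b+1$ vertices. For a vertex $v$, let $A_v$ contain the clients of the cliques through $v$. There are at most $(N-1)^b\le d$ of these, and we add clients private to $v$ until $|A_v|=d$. At most $Nd<m$ clients now exist. Add idle clients until there are $m$, and set all $M_i=b$. All fixed costs are zero.

Each vertex $v$ gives a product with $O_v=B_v=d$ and $p_{iv}=1+2R$ for all $i$. Its costs are $c_{iv}=1$ on $A_v$ and $c_{iv}=2$ elsewhere. Its only admissible set is $A_v$, with cost $d$, profit $2Rd$ and surplus at most $2Rd$. By (4), the vertices used by a campaign contain no clique on $b+1$ vertices.

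If $E\ge1$, add a product $0$ with $O_0=1$ and

$$c_{i0}=B_0=Edt,\qquad p_{i0}=Edt+R(E-1)dt\qquad\text{for all }i.$$

Its admissible sets are the single clients. Each has profit $R(E-1)dt$ and surplus $Rdt(\varepsilon E-1)\le-Rdt/2$.

We have $n\le N+1\le m$. After multiplying all monetary data by the denominator of $R$, every number is an integer bounded by a polynomial in $N$. A pseudopolynomial algorithm therefore runs in time polynomial in $N$.

**Analysis.** Suppose $G$ has an independent set of size $t$. If $E\ge1$, use its products together with product 0 on an idle client. The cost is $(E+1)dt$ and the profit is $R(E+1)dt$, so this campaign is feasible. If $E=0$, its products alone are feasible and give profit $2Rdt$. In both cases,

$$\mathrm{OPT}\ge R(E+1)dt\ge\frac{Rdt}{2\varepsilon}.$$

Run the supposed algorithm, whose ratio is $N^{1-(b+1)\eta}/\varepsilon$, and let $s$ be the number of vertex products in its output. If the output uses product 0, non-negativity of the total surplus gives $s\ge t/4$. Otherwise the profit guarantee gives $2Rds\ge\varepsilon\,\mathrm{OPT}/N^{1-(b+1)\eta}$. Since $(b+1)\eta\le1$, both cases yield

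$$s\ \ge\ \frac{t}{4N^{1-(b+1)\eta}}\ \ge\ \frac{N^{b\eta}}4\ \ge\ k^b,\qquad\text{where }k=\lfloor N^\eta/4\rfloor.$$

The Ramsey-type fact then produces an independent set of size $k\ge N^{\eta/2}$.

For an arbitrary graph, run this procedure and return a single vertex if $s<k^b$. If $G$ has an independent set of size $t$, the result is within a factor $N^{1-\eta/2}$ of the maximum. If it has none, even a single vertex is within a factor $N^{1-\eta}$. Zuckerman's theorem with $\zeta=\eta/2$ now gives P = NP. □

## References

[1] A. Arulselvan, Á. Cseh, M. Groß, D.F. Manlove, J. Matuschke, Matchings with lower quotas: Algorithms and complexity, Algorithmica 80 (2018) 185–208.

[2] H. Aziz, H. Chan, Á. Cseh, B. Li, F. Ramezani, C. Wang, Multi-robot task allocation: Complexity and approximation, arXiv:2103.12370, 2021.

[3] Y. Bartal, R. Gonen, N. Nisan, Incentive compatible multi unit combinatorial auctions, in: Proceedings of TARK, 2003, pp. 72–87.

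[4] K. Bhawalkar, Z. Feng, A. Gupta, A. Mehta, D. Wajc, D. Wang, The average-value allocation problem, arXiv:2407.10401, 2024.

[5] T. Bigler, M. Kammermann, P. Baumann, A matheuristic for a customer assignment problem in direct marketing, European Journal of Operational Research 304 (2023) 689–708.

[6] P. Briest, P. Krysta, B. Vöcking, Approximation techniques for utilitarian mechanism design, SIAM Journal on Computing 40 (2011) 1587–1622.

[7] A. Caprara, H. Kellerer, U. Pferschy, D. Pisinger, Approximation algorithms for knapsack problems with cardinality constraints, European Journal of Operational Research 123 (2000) 333–345.

[8] M. Castiglioni, A. Nuara, G. Romano, G. Spadaro, F. Trovò, N. Gatti, Safe online bid optimization with return on investment and budget constraints, arXiv:2201.07139, 2022.

[9] C. Chekuri, S. Khanna, On multidimensional packing problems, SIAM Journal on Computing 33 (2004) 837–851.

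[10] L. Chen, G. Zhang, Packing groups of items into multiple knapsacks, in: Proceedings of STACS, LIPIcs 47, 2016, pp. 28:1–28:13.

[11] S. Delanote, R. Leus, F. Talla Nobibon, Optimization of the Annual Planning of Targeted Offers in Direct Marketing, Research Report KBI_1117, Katholieke Universiteit Leuven, 2011.

[12] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935) 463–470.

[13] A.M. Frieze, M.R.B. Clarke, Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses, European Journal of Operational Research 15 (1984) 100–109.

[14] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, 1979.

[15] S.O. Krumke, C. Thielen, The generalized assignment problem with minimum quantities, European Journal of Operational Research 228 (2013) 46–55.

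[16] R. Lavi, C. Swamy, Truthful and near-optimal mechanism design via linear programming, Journal of the ACM 58 (2011), Article 25.

[17] F. Talla Nobibon, R. Leus, F.C.R. Spieksma, Optimization models for targeted offers in direct marketing: Exact and heuristic algorithms, European Journal of Operational Research 210 (2011) 670–683.

[18] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory of Computing 3 (2007) 103–128.
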